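\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{convention}[theorem]{Convention}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}^{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\oo}{\mathbf{o}}

\begin{document}
\title{On the transport content of fractal measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22, 28A80; Secondary 37D35, 60D05}
\keywords{ramified optimal transportation, transport dimension, transport
content, self-conformal set, Gibbs measure}

\begin{abstract}
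In this article, we determine how the cost of ramified optimal transportation
blows up at the transport dimension of a fractal measure. Let $\mu$ be the
Gibbs measure of a H\"older potential on a self-conformal set which satisfies
the open set condition and has Hausdorff dimension larger than one, and let
$a=1-1/\dim_T(\mu)$. We show that the cost of transporting a Dirac mass to
$\mu$ with exponent $\alpha$ equals $c/(\alpha-a)+R+o(1)$ as
$\alpha\downarrow a$, where $0<c<\infty$. We call $c$ the transport content of
$\mu$. The cost concentrates on a second Gibbs measure, which is singular to
$\mu$ unless $\mu$ is comparable to the Hausdorff measure on the set.
Moreover, at the exponent $a$ itself, the optimal network for $N$ independent
samples of $\mu$ costs $c\log N$, with an error that is bounded in mean.
\end{abstract}

\maketitle

\section{Introduction}

In ramified optimal transportation, moving a mass $\theta$ over a unit length
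costs $\theta^{\alpha}$ with $\alpha<1$, so that efficient networks branch.
Let $d_\alpha(\nu,\mu)$ be the least cost of a network from $\nu$ to $\mu$. If
$\mu$ is spread out and $\alpha$ is small, then no network of finite cost
joins $\mu$ to a Dirac mass. The exponent at which this starts to happen is a
geometric invariant of $\mu$.

In \cite{DS}, Devillanova and Solimini compared this threshold with the
dimensions of the sets that carry $\mu$. In \cite{XV}, Xia and Vershynina
defined the transport dimension
\[
\dim_T(\mu)=\inf_{\alpha<1}\Big\{\frac1{1-\alpha}:\mu\in\mathcal D_\alpha\Big\},
\]
where $\mathcal D_\alpha$ consists of the limits of those $d_\alpha$-Cauchy
sequences of atomic measures which proceed by splitting atoms. They proved that
\[
\dim_H(\mu)\le\dim_T(\mu)\le\max\{\dim_M(\mu),1\}.
\]
For a self-similar measure made of $k$ equal copies of ratio $\sigma$, they
bounded the cost by a geometric series of ratio $k^{1-\alpha}\sigma$.

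The Hausdorff dimension comes with the Hausdorff measure, and the Minkowski
dimension with the Minkowski content. Is there a quantity that measures size
exactly at the transport dimension? The geometric series suggests a simple
pole in $\alpha$, but it is only an upper bound. An optimal network need not
respect the cells of the fractal. It may share branches between cells in every
generation, and the savings can be of the same order as the whole cost.

In this article, we answer this question for Gibbs measures $\mu$ of H\"older
potentials on self-conformal sets $K\subset\R^m$. We assume the open set
condition and $\dim_H(K)>1$. The class contains the self-similar measures with
arbitrary positive weights on such sets. It also contains the harmonic measure
of every disconnected quadratic Julia set of dimension larger than one. Let
$a=1-1/\dim_T(\mu)$. We show in theorem \ref{main} that
\begin{equation}\label{intro1}
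d_\alpha(\nu,\mu)=\frac{c}{\alpha-a}+R(\nu)+o(1)\qquad\text{as }\alpha\downarrow a,
\end{equation}
where $0<c<\infty$ depends only on $\mu$ and $R(\nu)$ is finite. The source
$\nu$ may be a Dirac mass, or any compactly supported probability measure at
finite $d_a$ distance from one. We call $c$ the \emph{transport content} of
$\mu$.

Moreover, we find two geometric meanings of $c$. If $\theta_\alpha$ is the
multiplicity of an $\alpha$-optimal path from a Dirac mass to $\mu$, then by
theorem \ref{concentration}
\begin{equation}\label{intro2}
(\alpha-a)\,\theta_\alpha^{\alpha}\,\Hh\rightharpoonup c\,\mu^{*}
\end{equation}
for an explicit Gibbs measure $\mu^*$. This measure is singular to $\mu$
unless $\mu$ is comparable to the Hausdorff measure on $K$. Thus, in the
limit, the cost of serving a multifractal measure is spent on a set that
carries none of its mass. Next, if $\hat\mu_N$ is the empirical measure of $N$
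independent samples of $\mu$, then by theorem \ref{finite}
\begin{equation}\label{intro3}
\sup_{N}\ \mathbb E\,\big|d_a(\delta_x,\hat\mu_N)-c\log N\big|<\infty .
\end{equation}
The assumption $\dim_H(K)>1$ cannot simply be dropped. For the uniform measure
on a segment, $a=0$ and the cost stays bounded as $\alpha\downarrow0$. We do
not treat overlapping systems, and we obtain $c$ as a limit and not in closed
form.

We refer to \cite{Xia03,MMS}, the book \cite{BCM} and the recent survey
\cite{Xia26} for the general theory. Sharp asymptotics for branched
quantization of absolutely continuous measures above the critical exponent are
due to Pegon and Petrache \cite{PP}. Formula (\ref{intro3}) is a law of the
type of \cite{BHH}. Lalley \cite{Lalley} studied the travelling salesman
problem for self-similar measures, and Aldous \cite{Aldous} pointed out the
difficulty of the critical exponent in a related model on uniform random
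points. A tilted measure like $\mu^*$ occurs in the quantization of
self-similar measures \cite{GL}. Two ideas in our proofs come from earlier
work. Perturbation along a cycle, as in lemma \ref{sparse}, is a standard tool
of regularity theory (see \cite{BCM,BS}). The strategy for the constant term
in (\ref{intro1}) is adapted from the vanishing discount problem of Davini,
Fathi, Iturriaga and Zavidovique \cite{DFIZ}, with $\alpha-a$ as the discount
rate and $\log(1/\theta)$ as time.

\textbf{Organization of the paper.} In section 2 we collect facts about
transport paths and Gibbs measures. In section 3 we show that the light
branches of an optimal path leave each cell through a small set of points, and
we use this to cut the path into pieces with disjoint supports. In section 4
we compare the transport problems of different cells, with an error that stays
bounded as $\alpha\downarrow a$. In section 5 we average the cutting procedure
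over all scales and prove (\ref{intro1}), (\ref{intro2}) and (\ref{intro3}).

\section{Transport paths and Gibbs measures}

\subsection{Transport paths}

Measures on $\R^m$ are positive, finite and compactly supported unless stated
otherwise, and $\|\nu\|$ is the total mass of $\nu$. Let $0<\alpha<1$. A
\emph{transport path} from $\nu$ to $\mu$ is a rectifiable normal $1$-current
$T$ with $\partial T=\mu-\nu$. If $\theta$ is its multiplicity, its cost is
$\mathbf M_\alpha(T)=\int\theta^\alpha$. Here and below, integrals of
multiplicities are taken with respect to $\Hh$. Let $d_\alpha(\nu,\mu)$ be the
infimum of the cost, and write
\[
I_\alpha(x,\nu):=d_\alpha(\|\nu\|\delta_x,\nu).
\]
We use the following known facts. See \cite{Xia03,PS,BCM} for (T1) and (T2).
For (T3), see \cite[theorem 2.6]{CDM}, \cite[proposition 7.4]{BCM} and
\cite{San}, or the summary in \cite[section 2.1]{PP}.

\begin{enumerate}
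\item[(T1)] $d_\alpha(\nu,\mu)$ depends only on $\mu-\nu$. On measures in a
fixed compact set, it is countably subadditive and weakly lower
semicontinuous. When finite, it is attained by a path which lies in the convex
hull of the supports and has $\theta\le\|\mu\|$. Hence
$d_{\alpha'}\le\|\mu\|^{\alpha'-\alpha}d_\alpha$ for $\alpha\le\alpha'<1$.
Between finite atomic measures, some optimal path is a finite graph without
undirected cycles.

\item[(T2)] Multiplying both measures by $s$ multiplies $d_\alpha$ by
$s^\alpha$. Pushing both forward by a map which is $A$-Lipschitz on the union
of their supports multiplies $d_\alpha$ by at most $A$. (The map extends to
$\R^m$ by Kirszbraun's theorem.)

\item[(T3)] An optimal path from $\|\nu\|\delta_z$ to $\nu$ is a superposition
$\int[\gamma]\,d\mathbf P(\gamma)$, without cancellation, of simple arcs
$\gamma:[0,\ell(\gamma)]\to\R^m$. These have unit speed, start at $z$, and
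their end points have distribution $\nu$. We use the representative
$\theta(x)=\mathbf P\{\gamma:x\in\gamma\}$ of the multiplicity. After a null
set of arcs is discarded,
\begin{equation}\label{tree}
\theta(\gamma(s))=\mathbf P\{\gamma':\gamma'=\gamma\text{ on }[0,s]\}>0
\qquad\text{for }s<\ell(\gamma),
\end{equation}
and all arcs ending at a given atom of $\nu$ coincide.
\end{enumerate}

By (\ref{tree}), $\theta$ is nonincreasing along each arc, and two arcs which
meet before their end points agree up to the meeting point. Restricting
$\mathbf P$ shows that $I_\alpha(z,\nu)$ is nondecreasing in $\nu$.

Suppose $\nu$ is concentrated on a subset of $B(x,r)$ which is covered by
$N_i$ balls of radius $2^{-i}r$ for each $i\geq 0$. The dyadic construction and
H\"older's inequality give, as in \cite{Xia03,XV},
\begin{equation}\label{dyadic}
I_\alpha(x,\nu)\le Cr\|\nu\|^\alpha\sum_{i\ge0}2^{-i}N_i^{1-\alpha}.
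\end{equation}
The same expression, summed over $i\ge j$, bounds the distance from $\nu$ to
its dyadic approximation of generation $j$.

In the situation of (T3), fix $\eta>0$ and let $\Sigma_\eta=\{\theta\ge\eta\}$.
Each arc $\gamma$ consists of an initial \emph{heavy part} in $\Sigma_\eta$
and a final \emph{light part} on which $\theta<\eta$, up to end points. Either
part may be trivial. Let $\zeta(\gamma)$ be the point that separates them. If
$Z$ is a set of such points and $O$ contains the $\delta$-neighborhood of $Z$,
then
\begin{equation}\label{cover}
Z\text{ is covered by at most }1+\Hh(\Sigma_\eta\cap O)/\delta
\text{ balls of radius }2\delta .
\end{equation}
Indeed, among disjoint balls of radius $\delta$ centered on $Z$, all but one
miss $z$, and each of those contains a length $\delta$ of $\Sigma_\eta$.

\begin{lemma}\label{compact}
Let $0<b<a<1$.
\begin{enumerate}
\item If $I_a(z,\nu)<\infty$, then $\nu$ is a $d_a$-limit of finite atomic
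measures supported in any given neighborhood of
$\operatorname{spt}\nu\cup\{z\}$.
\item The probability measures $\nu$ on a fixed ball with $I_b(z,\nu)\le n$
form a totally bounded set for $d_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Stop each arc of an $a$-optimal path at the time $s\in\delta\mathbb Z$
with $\delta\le\ell(\gamma)-s<2\delta$, or at time $0$ if
$\ell(\gamma)<\delta$. By (\ref{tree}), there are only countably many stopping
points. The multiplicity of the removed pieces is at most $\theta$ and tends
to $0$ almost everywhere as $\delta\to0$. So their cost tends to $0$ by
dominated convergence. For the same reason, all but finitely many of the
resulting atoms can be sent back to $z$ at small cost.

(2) Take a $b$-optimal path and let $\nu_\eta$ be the distribution of $\zeta$.
The light parts give $d_a(\nu_\eta,\nu)\le n\eta^{a-b}$. Since
$\Hh(\Sigma_\eta)\le n\eta^{-b}$, it follows from (\ref{cover}) and
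(\ref{dyadic}) that, for fixed $\eta$, the dyadic approximations of $\nu_\eta$
converge in $d_a$ uniformly in $\nu$. Finally, the probability measures on a
finite set form a $d_a$-compact set.
\end{proof}

The next lemma reduces finitely many sources to a single source.

\begin{lemma}\label{forest}
Suppose $\nu$ consists of at most $k$ atoms and $d_\alpha(\nu,\mu)<\infty$.
Then there are points $z_1,\dots,z_{2k}$ in the convex hull of the supports,
measures $\mu^i$ with $\sum_i\mu^i=\mu$, and measures $\rho^i$ on
$\{z_1,\dots,z_{2k}\}$, such that $\|\mu^i+\rho^i\|\le\|\mu\|$ and
\[
\sum_i\big(\|\mu^i+\rho^i\|\delta_{z_i}-\rho^i\big)=\nu,\qquad
\sum_iI_\alpha(z_i,\mu^i+\rho^i)=d_\alpha(\nu,\mu).
\]
\end{lemma}

\begin{proof}
Given the first identity, the inequality $\ge$ in the second follows from
subadditivity. To obtain $\le$, suppose first that $\mu$ is finite atomic, and
take an optimal forest. It has fewer edges than vertices, and only atoms of
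$\nu$ can have no incoming edge. So at most $k$ vertices have two or more
incoming edges. Let the $z_i$ be these vertices together with the atoms of
$\nu$; unused indices get zero measures. Assign each edge to the first $z_i$
met when going upstream. The edges assigned to $z_i$ carry mass from $z_i$ to
a part of $\mu$ outside $\{z_j\}$, and to a measure $\rho^i$ on $\{z_j\}$. Let
$\mu^i$ be this part of $\mu$ plus $\mu(\{z_i\})\delta_{z_i}$. The first
identity is conservation of mass at the $z_i$. The mass bound holds because
there are no cycles, and $\le$ holds because no edge is used twice.

In general, approximate $\mu$ by lemma \ref{compact}(1), pass to a subsequence
along which the $z_i$, $\mu^i$ and $\rho^i$ converge, and use lower
semicontinuity.
\end{proof}

\subsection{Gibbs measures on self-conformal sets}\label{gibbs}

Let $X\subset\R^m$ be bounded, open and connected. Let $\{S_i\}$ be a finite
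family of injective conformal $C^2$ maps on a neighborhood of $\bar X$, with
$S_i(\bar X)\subset X$ and $0<|S_i'|<1$ on $\bar X$. The \emph{self-conformal
set} $K$ is the nonempty compact subset of $X$ with $K=\bigcup_iS_i(K)$. The
\emph{open set condition} says that the sets $S_i(U)$ are disjoint subsets of
$U$ for some nonempty open $U\subset X$. By \cite{PRSS}, one can then choose
$U$ to meet $K$. Replacing $U$ by $\bigcup_iS_i(U)$, we also have
$\bar U\subset X$.

Let $\Omega$ be the space of infinite sequences of indices and
$\pi:\Omega\to K$ the coding map. Fix $x_*=\pi(\omega_*)\in K\cap U$. For a
word $w=w_1\cdots w_n$, let $|w|=n$, let $w^-=w_1\cdots w_{n-1}$, and let
$[w]\subset\Omega$ be the cylinder of $w$. Put
$S_w=S_{w_1}\circ\dots\circ S_{w_n}$ and
\[
K_w=S_w(K),\quad U_w=S_w(U),\quad X_w=S_w(\bar X),\quad x_w=S_w(x_*),\quad
r_w=\max_{\bar X}|S_w'| .
\]

Let $g:\Omega\to(0,1)$ be H\"older continuous with $\sum_ig(i\omega)=1$, and
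put $g_w(\omega)=\prod_{j=1}^{n}g(w_j\cdots w_n\omega)$. There is a unique
probability measure $\mathbb P$ on $\Omega$ with
$\mathbb P(wE)=\int_Eg_w\,d\mathbb P$ for all words $w$ and Borel sets $E$.
Every shift invariant Gibbs measure of a H\"older potential has this form
\cite{Bowen}. We call $\mu=\pi_\#\mathbb P$ a \emph{Gibbs measure} on $K$, and
we put $p_w=\mathbb P[w]$ and $\mu_w=\pi_\#(\mathbb P|_{[w]})$.

\begin{convention}\label{standing}
From now on, $\mu$ is a Gibbs measure on a self-conformal set $K$ which
satisfies the open set condition and has $\dim_H(K)>1$. Constants $C$, and
those implicit in $O(\cdot)$ and $\asymp$, depend only on these data, unless a
subscript or the text says otherwise.
\end{convention}

By bounded distortion \cite{Bowen,MU}, there is $\vartheta\in(0,1)$ such that
\begin{equation}\label{distortion}
|S_wx-S_wy|=e^{O(\vartheta^{|u|})}|S_w'(x_u)|\,|x-y|,\qquad
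g_w(\omega)=e^{O(\vartheta^{|u|})}g_w(u\omega_*)
\end{equation}
for all words $w,u$, all $x,y\in X_u$ and all $\omega\in[u]$. In particular,
$r_{wu}\asymp r_wr_u$ and $p_{wu}\asymp p_wp_u$. The pressure
\[
P(\alpha)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}r_wp_w^\alpha
\]
is continuous and strictly decreasing, with $P(1)<0$. By Bowen's dimension
formula \cite{MU}, the condition $\dim_H(K)>1$ means $P(0)>0$. We
\emph{define} $a\in(0,1)$ by
\begin{equation}\label{pressure}
P(a)=0 ,
\end{equation}
and we will see in corollary \ref{dimension} that $a=1-1/\dim_T(\mu)$. By the
Ruelle--Perron--Frobenius theorem \cite{Bowen}, there is a probability measure
$\mathbb Q$ on $\Omega$ with
\[
\mathbb Q(wE)=\int_E|S_w'(\pi\omega)|\,g_w(\omega)^a\,d\mathbb Q(\omega).
\]
We put
\[
\mu^*=\pi_\#\mathbb Q,\qquad q_w=\mathbb Q[w]\asymp r_wp_w^a .
\]

\begin{example}[Self-similar measures]
Let the $S_i$ be similarities of ratios $r_i$ satisfying the open set
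condition, with $\sum r_i>1$. Let $\mu=\sum p_i(S_i)_\#\mu$ with $p_i>0$. Then
$a$ solves $\sum r_ip_i^a=1$, and $\mu^*$ is the self-similar measure with
weights $r_ip_i^a$. For $k$ maps with equal weights and ratio $\sigma$, we
recover the threshold $k^{1-a}\sigma=1$ of \cite{XV}. The set $K$ may be the
Sierpi\'nski gasket, the Koch curve, or a cube of dimension at least two.
\end{example}

\begin{example}[Harmonic measures]
Let $K$ be the Julia set of a quadratic polynomial whose critical point
escapes. Let $X$ be bounded by an equipotential which surrounds the critical
point but not the critical value. The inverse branches of a high iterate form
a system as above, with disjoint images. The harmonic measure seen from
infinity gives them equal weights \cite{Brolin}. So it satisfies convention
\ref{standing} whenever $\dim_H(K)>1$.
\end{example}

We will always write $\alpha=a+\lambda$ with $0<\lambda\le\lambda_0:=(1-a)/2$.
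No constant will depend on $\lambda$. Fix $L_0$ with $p_{wi}\ge e^{-L_0}p_w$
for all $w,i$, so that also $p_{wi}\le(1-e^{-L_0})p_w$. Sending the mass $p_v$
from $x_{v^-}$ to $x_v$, for all proper extensions $v$ of $w$, gives
\begin{equation}\label{upper}
I_\alpha(x_w,\mu_w)\le C\sum_uq_{wu}p_{wu}^\lambda\le Cq_wp_w^\lambda/\lambda .
\end{equation}
For $t>0$, let
\[
\C_t=\{w:p_w\le e^{-t}<p_{w^-}\},\qquad
\sigma_t=\sum_{w\in\C_t}p_w\delta_{x_w}.
\]
The cylinders of the words $w\in\C_t$ partition $\Omega$, the sets $U_w$ are
disjoint, and
\[
e^{-t-L_0}\le p_w\le e^{-t},\qquad t/L_0\le|w|\le C(t+1).
\]
For a set $\mathcal A$ of words, let $\mathcal A^\uparrow$ be the set of all
their prefixes, including the words themselves. Summing a geometric series
along each $w\in\C_t$, we get for every $s>0$
\begin{equation}\label{ancestors}
\sum_{u\in\C_t^\uparrow}q_up_u^{-s}\le C_se^{st}.
\end{equation}

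Finally, choose a nonempty word $\oo$ with $K_\oo\subset U$. By
(\ref{distortion}), there is $\tau>0$ such that, for every word $v=u\oo$,
\begin{equation}\label{deep}
O_v:=\{x:\operatorname{dist}(x,K_v)<3\tau r_v\}\subset U_u .
\end{equation}
Let $\W$ be the set of words which end with their first occurrence of $\oo$.
Since $p_{u\oo}\asymp p_u$ and $q_{u\oo}\asymp q_u$, the probability of
avoiding $\oo$ for $n$ steps decays exponentially under both $\mathbb P$ and
$\mathbb Q$. This has two consequences. First, almost every sequence contains
$\oo$ infinitely often. So $\mu_w=\mu|_{U_w}$, the measure $\mu$ has no atoms,
and almost every point has a unique code, for both $\mu$ and $\mu^*$. Second,
since $p_u\ge e^{-L_0|u|}$, we can fix $\epsilon\in(0,a/2)$ with
\begin{equation}\label{thin}
\sum_{u\in\W^\uparrow}r_up_u^{a-2\epsilon}<\infty .
\end{equation}
We put $b=a-\epsilon$.

\section{Cutting an optimal transport path}\label{cutting}

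In this section, $T$ is an $\alpha$-optimal path from a Dirac mass at $z$ to
$f\mu+\rho$, where $0\le f\le2$ and $\rho$ is finite atomic. We use the
notation of (T3). An arc is \emph{regular} if it does not end at an atom of
$\rho$. Its \emph{code} is then the code of its end point.

\subsection{Gates}

\begin{lemma}\label{sparse}
Let $h,M>0$. Consider subarcs of length $h$, with pairwise $\Hh$-null
intersections, on which $M<\theta\le2M$. At most $C$ of them start in any
given ball of radius $h$.
\end{lemma}

\begin{proof}
Suppose two of them, $\gamma_1$ and $\gamma_2$, have starting points within
$\delta h$ and end points within $\delta h$ of each other. Add two segments to
$[\gamma_1]-[\gamma_2]$ to form a cycle $Z$. On both subarcs,
\[
\tfrac12\big((\theta+M)^\alpha+(\theta-M)^\alpha\big)
\le\theta^\alpha-\tfrac1{18}\alpha(1-\alpha)M^\alpha .
\]
Hence the average cost of the two competitors $T\pm MZ$ is at most
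\[
\mathbf M_\alpha(T)+2hM^\alpha\big(\delta-\tfrac1{18}\alpha(1-\alpha)\big).
\]
By optimality, $\delta\ge\alpha(1-\alpha)/18$. All starting points and end
points lie in a ball of radius $2h$, so the claim follows from the pigeonhole
principle.
\end{proof}

\begin{lemma}\label{gates}
Let $\eta>0$. For each word $u$ there is a countable set $\Gamma_u$ with
\begin{equation}\label{gatesum}
\sum_{x\in\Gamma_u}\theta(x)^s\le C_s\eta^s\qquad\text{for all }s>0
\end{equation}
and with the following property. If an arc $\gamma$ ends in $K_u$ and its
light part is longer than $\tau r_u$, then $\gamma$ meets $\Gamma_u$ at a time
in $[\ell(\gamma)-\tau r_u,\ell(\gamma))$.
\end{lemma}

\begin{proof}
For $i\ge0$, put $h_i=\tau r_u/(8(i+1)^2)$, so that $\sum_i3h_i<\tau r_u$. Let
$\Gamma^i$ be the set of points $\gamma(t)$ such that $\gamma$ ends in $K_u$,
$t\in h_i\mathbb Z$,
\[
\ell(\gamma)-\tau r_u\le t<t+h_i<\ell(\gamma),\qquad\text{and}\qquad
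2^{-i-1}\eta<\theta\le2^{-i}\eta\ \text{ on }\gamma([t,t+h_i]).
\]
Choose one such subarc for each point of $\Gamma^i$. If two of them share an
interior point, then by (\ref{tree}) they have the same $t$ and the same
starting point. So lemma \ref{sparse} applies to them. As $\Gamma^i$ lies in a
ball of radius $Cr_u$, it has at most $C(i+1)^{2m}$ points. Thus
$\Gamma_u=\bigcup_i\Gamma^i$ satisfies (\ref{gatesum}).

Now let $\gamma$ be as in the statement. On
$[\ell(\gamma)-\tau r_u,\ell(\gamma))$, the function $\theta\circ\gamma$ is
monotone with values in $(0,\eta)$. For some $i$, it stays in
$(2^{-i-1}\eta,2^{-i}\eta]$ on an interval longer than $3h_i$. There $\gamma$
meets $\Gamma^i$.
\end{proof}

We call such a meeting point a \emph{gate} of $\gamma$. We denote by
$\xi_u(\gamma)$ the first gate in a fixed enumeration of $\Gamma_u$.

\subsection{Tails}\label{tails}

Fix a word $w$ and $0<\eta\le p_w$. Almost every regular arc $\gamma$ ending
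in $U_w$ has a code that begins with a unique word $v\in w\W$.

\begin{definition}
The \emph{tail} of $\gamma$ is the open final subarc which starts at
$\zeta(\gamma)$ if the light part has length at most $\tau r_v$, and at
$\xi_v(\gamma)$ otherwise. Let $\nu_w$ be the distribution of the starting
points of these tails, and let $\theta_w$ be the multiplicity of their
superposition.
\end{definition}

The tails form a transport path from $\nu_w$ to $f\mu_w$. By (\ref{deep}), the
measure $\nu_w$ is concentrated on $U_w$ and
\begin{equation}\label{tailbound}
\theta_w\le\theta\,\mathbf 1_{U_w\setminus\Sigma_\eta}.
\end{equation}
The next lemma says that $\nu_w$ has a smaller dimension than $\mu$, in a
quantitative way.

\begin{lemma}\label{state}
With $\Lambda_w=\Hh(\Sigma_\eta\cap U_w)/r_w$, we have
\[
I_b(x_w,\nu_w)\le Cr_wp_w^b(1+\Lambda_w)^{1-b}.
\]
\end{lemma}

\begin{proof}
First send to each $x_v$, $v\in w\W$, the mass of the corresponding arcs,
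through the points $x_u$ of the intermediate words. By (\ref{thin}), this
costs at most $Cr_wp_w^b$.

Next join $x_v$ to the gates in $\Gamma_v$ by segments. By (\ref{gatesum}),
this costs at most
\[
Cr_v\sum_{x\in\Gamma_v}\min\{\theta(x),p_v\}^b\le Cr_vp_v^{b-\epsilon}\eta^\epsilon .
\]
By (\ref{thin}) and $\eta\le p_w$, the sum over $v$ is at most $Cr_wp_w^b$.

The remaining mass at $x_v$ must go to points $\zeta(\gamma)$ within
$\tau r_v$ of $K_v$. Put $l_v=\Hh(\Sigma_\eta\cap O_v)$. By (\ref{cover}), we
may apply (\ref{dyadic}) with $r=Cr_v$ and $N_i\le C(1+2^il_v/r_v)$. The cost
is at most
\[
Cr_vp_v^b+C(r_vp_v)^bl_v^{1-b}.
\]
The first terms are summed as before. By (\ref{deep}), the sets $O_v$ with
$|v|=|w|+n$ are disjoint subsets of $U_w$. So H\"older's inequality gives
\[
\sum_{|v|=|w|+n}(r_vp_v)^bl_v^{1-b}
\le\big((\max_ir_i)^nr_wp_w\big)^b(r_w\Lambda_w)^{1-b}.
\]
Summing over $n$ completes the proof.
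\end{proof}

Some arcs have a light portion before their tail. We now show that these
portions can be replaced at a small cost, when $\eta$ is much smaller than the
mass of the cells.

\begin{lemma}\label{trunk}
Suppose $\rho$ has at most $k$ atoms, and that these atoms and $z$ lie in
$B(x_*,k)$. If $t>0$ and $\eta\le e^{-t-L_0}$, then
\[
I_a\Big(z,\ \rho+\sum_{w\in\C_t}\nu_w\Big)
\le\int_{\Sigma_\eta}\theta^a+C_k(\eta e^t)^\epsilon .
\]
\end{lemma}

\begin{proof}
The heavy parts bring all the mass to the points $\zeta(\gamma)$, at a cost of
at most $\int_{\Sigma_\eta}\theta^a$. An atom of $\rho$ which has not been
reached has mass less than $\eta$. So segments serve all such atoms at a cost
of at most $C_k\eta^a$.

Now let $\gamma$ be an arc whose tail starts at a gate $\xi_v(\gamma)$. Let
$u_0$ be the shortest prefix of $v$ such that the light part of $\gamma$ is
longer than $\tau r_{u_0}$. Let $u_0,u_1,\dots,v$ be the successive prefixes
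of $v$. We send the mass of $\gamma$ along the polygon
\[
\zeta(\gamma)\to\xi_{u_0}(\gamma)\to\xi_{u_1}(\gamma)\to\dots\to\xi_v(\gamma).
\]
Fix a word $u$ and consider the segments that end at the points
$\xi_u(\gamma)$. Their lengths are at most $C_kr_u$. For a first segment, this
follows from the minimality of $u_0$, or from the convex hull property if
$u_0$ is empty. A first segment is determined by its end $x\in\Gamma_u$,
because $x$ determines $\zeta(\gamma)$ by (\ref{tree}). It carries a mass of
at most $\min\{\theta(x),2p_u\}$. Any other segment joins some
$x'\in\Gamma_{u^-}$ to some $x\in\Gamma_u$, and carries a mass of at most
$\min\{\theta(x'),\theta(x),2p_u\}$. By (\ref{gatesum}), all these segments
together cost at most
\[
C_kr_up_u^{b}\Big(\sum_x\theta(x)^\epsilon
+\sum_{x',x}\theta(x')^{\epsilon/2}\theta(x)^{\epsilon/2}\Big)
\le C_k\,q_up_u^{-\epsilon}\eta^\epsilon .
\]
Each word $u$ that occurs lies in $\C_t^\uparrow$, or in $w\W^\uparrow$ for
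some $w\in\C_t$. By (\ref{ancestors}) and (\ref{thin}), the sum over $u$ is at
most $C_k(\eta e^t)^\epsilon$.
\end{proof}

\subsection{Locality of the cost}

Although the cost of $T$ may be of order $1/\lambda$, all but a bounded part
of it is carried by the tails.

\begin{proposition}\label{local}
Suppose $f$ vanishes outside $U_w$. Suppose $\rho$ has at most $k$ atoms and
$\|\rho\|\le2p_w$, and that these atoms and $z$ lie in $B(x_w,kr_w)$. Let
$j\ge1$, and form the tails for the words $v\in w\C_j$ with
$\eta=\min_{v\in w\C_j}p_v$. Then
\[
\Big(\int\theta^\alpha-\sum_{v}\int\theta_v^\alpha\Big)
+\sum_{v}\Big|\int\theta_v^\alpha-I_\alpha(x_v,f\mu_v)\Big|
\le C_k\,j\,q_wp_w^\lambda .
\]
\end{proposition}

\begin{proof}
Let $A$ be the first term, and put
$A_v=\int\theta_v^\alpha-I_\alpha(x_v,f\mu_v)$. One competitor for $T$ serves
$\rho$ by segments, reaches the points $x_v$ through the $O(j)$ intermediate
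generations, and then serves each $f\mu_v$ optimally. Thus
\[
A+\sum_vA_v\le C_k\,j\,q_wp_w^\lambda .
\]
On the other hand, lemma \ref{state} and (T1) give
\[
-A_v\le I_\alpha(x_v,\nu_v)\le Cr_vp_v^\alpha(1+\Lambda_v)^{1-b}.
\]
Since $p_v\le C\eta$, it follows from (\ref{tailbound}) that
$\sum_vr_vp_v^\alpha\Lambda_v\le C\eta^\alpha\Hh(\Sigma_\eta)\le CA$. By
Young's inequality, the negative parts of the $A_v$ therefore add up to at
most $Cq_wp_w^\lambda+A/4$. Hence
$A+\sum_v|A_v|\le C_k\,j\,q_wp_w^\lambda+A/2$, and $A$ is finite by
(\ref{upper}).
\end{proof}

\section{Comparison of cells}

For a self-similar measure, all the measures $\mu_w$ are exact copies of
$\mu$. In general they are distorted copies, and a direct use of (T2) would
lose a multiple of $1/\lambda$. In this section we reduce this loss to a
bounded amount.

\subsection{Moving a path to another cell}

For a function $h$ on $\Omega$, let
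\[
\|h\|_\vartheta=\sup|h|+\sup_u\vartheta^{-|u|}\operatorname{osc}_{[u]}h,
\qquad\mathcal B=\{h:\|h-1\|_\vartheta\le1/2\}.
\]
For $h\in\mathcal B$, let $\mu_w^h$ be the measure whose density with respect
to $\mu_w$ at the point $\pi(w\omega)$ is $h(\omega)$. For a probability
measure $\nu$ on $\bar X$, define the normalized cost
\[
V_\lambda(w,h,\nu)
=\frac{d_{a+\lambda}\big(\|\mu_w^h\|\,(S_w)_\#\nu,\ \mu_w^h\big)}{q_wp_w^\lambda}.
\]
By (T1), (T2) and (\ref{upper}),
\begin{equation}\label{lipschitz}
V_\lambda(w,h,\delta_{x_*})\le C/\lambda,\qquad
V_\lambda(w,h,\nu)\le V_\lambda(w,h,\nu')+Cd_a(\nu,\nu').
\end{equation}
Let $F_w(\omega)=|S_w'(\pi\omega)|g_w(\omega)^a/q_w$, which is a probability
density with respect to $\mathbb Q$. Put $\vartheta_1=\vartheta^{1/L_0}$, so
that $\vartheta^{|u|}\le\vartheta_1^j$ for $u\in\C_j$.

\begin{lemma}\label{move}
Let $w$ be a word, let $h\in\mathcal B$, and let $\nu$ consist of at most $k$
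atoms. There is a measure $\mathcal E$ on $\Omega$ of mass
$V_\lambda(w,h,\nu)$ with the following property. Suppose that $w'$ and $w$
have the same last $n\ge0$ letters, and that $h'\in\mathcal B$. Put
\[
\delta=\vartheta^n+\|h-h'\|_\vartheta,\qquad
\Psi=\frac{(h')^aF_{w'}}{h^aF_w}.
\]
Then $\|\Psi-1\|_\vartheta\le C\delta$ and
\[
V_\lambda(w',h',\nu)\le\int\Psi\,d\mathcal E+C_k\delta^a .
\]
\end{lemma}

\begin{proof}
Apply lemma \ref{forest} to the two measures in the definition of
$V_\lambda(w,h,\nu)$, and choose an optimal path for each of the $2k$ terms.
Proposition \ref{local} applies to each of these paths, with a larger $k$. All
integrals below are summed over them. If a regular arc $\gamma$ has code
$w\omega$, put $\omega_\gamma=\omega$. For the other arcs, put
$\omega_\gamma=\omega_*$. Let $\mathcal E$ be the image under
$\gamma\mapsto\omega_\gamma$ of
\[
\frac1{q_wp_w^\lambda}\Big(\int_\gamma\theta^{\alpha-1}\Big)\,d\mathbf P(\gamma).
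\]
By Fubini's theorem, its mass is $V_\lambda(w,h,\nu)$.

Put
\[
\psi=S_{w'}\circ S_w^{-1},\qquad\varrho=\frac{h'g_{w'}}{hg_w},\qquad
A=|\psi'(x_w)|,\qquad B=\varrho(\omega_*).
\]
The common suffix cancels in $\psi$ and in $g_{w'}/g_w$. So
(\ref{distortion}) shows that $\psi$ is $Ae^{C\delta}$-Lipschitz on $X_w$, and
that for every word $u$
\begin{equation}\label{oscillation}
\operatorname{osc}_{X_{wu}}\log|\psi'|+\operatorname{osc}_{[u]}\log\varrho
\le C\delta\vartheta^{|u|}.
\end{equation}
We have $A\asymp r_{w'}/r_w$. Since $p_w=\int g_w\,d\mathbb P$, we also have
$\varrho=e^{O(\delta)}p_{w'}/p_w$. In the same way, since $F_w$ and $F_{w'}$
are probability densities, $\|\Psi-1\|_\vartheta\le C\delta$.

Extend $\psi$ to an $Ae^{C\delta}$-Lipschitz map of $\R^m$. Let
$l(x)=|\psi'(x)|$ on $U_w$, and $l(x)=Ae^{C\delta}$ elsewhere. Multiply
$\mathbf P$ by $\varrho(\omega_\gamma)$ and push the arcs forward by $\psi$.
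The end points of the regular arcs now have distribution $\mu_{w'}^{h'}$. Since
$\varrho=Be^{O(\delta)}$, the boundary of the new path differs from the
required one by a signed measure with at most $3k$ atoms and total variation
at most $C_k\delta p_{w'}$. These atoms lie in a set of diameter $Cr_{w'}$, so
segments correct the difference at a cost of at most
$C_k\delta^aq_{w'}p_{w'}^\lambda$. The new path itself costs at most
\begin{equation}\label{newcost}
\int l\,(\bar\varrho\,\theta)^\alpha
=\int\!\!\int_\gamma l(x)\,\bar\varrho(x)^\alpha\,\theta(x)^{\alpha-1}\,
d\Hh(x)\,d\mathbf P(\gamma),
\end{equation}
where $\bar\varrho(x)$ is the mean of $\varrho(\omega_\gamma)$ over the arcs
through $x$.

We now replace $l(x)\bar\varrho(x)^\alpha$ in (\ref{newcost}) by
$|\psi'(\pi(w\omega_\gamma))|\varrho(\omega_\gamma)^\alpha$. For
$x\in\gamma$, let $j(\gamma,x)$ be the least integer $j\ge1$ such that $x$ is
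not on the tail of $\gamma$ formed for $w\C_j$ as in proposition \ref{local}.
Arcs that are not regular have no tails, and $j(\gamma,x)=\infty$ if there is
no such $j$. If $x$ is on the tail for $w\C_j$, then $x$ and the end point of
$\gamma$ lie in the same set $U_v$ with $v\in w\C_j$. These sets are disjoint.
So, for any two arcs $\gamma,\gamma'$ through $x$, (\ref{oscillation}) gives
\begin{align*}
\big|l(x)-|\psi'(\pi(w\omega_\gamma))|\big|&\le CA\delta\,\vartheta_1^{j(\gamma,x)},\\
|\varrho(\omega_\gamma)-\varrho(\omega_{\gamma'})|
&\le CB\delta\big(\vartheta_1^{j(\gamma,x)}+\vartheta_1^{j(\gamma',x)}\big).
\end{align*}
Put $\theta^{(j)}=\sum_{v\in w\C_j}\theta_v$. The arcs through $x$ with
$j(\gamma,x)=j$ have mass at most $\theta(x)-\theta^{(j)}(x)$. Hence the
replacement changes (\ref{newcost}) by at most
\[
CAB^\alpha\delta\sum_{j\ge1}\vartheta_1^j\int\theta^{\alpha-1}(\theta-\theta^{(j)})
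\le CAB^\alpha\delta\sum_{j\ge1}\vartheta_1^j\int\big(\theta^\alpha-(\theta^{(j)})^\alpha\big),
\]
where we used concavity. By proposition \ref{local}, this is at most
$C_k\delta\,q_{w'}p_{w'}^\lambda$.

After the replacement, (\ref{newcost}) equals
$q_{w'}p_{w'}^\lambda\int\Psi\,(\varrho p_w/p_{w'})^\lambda\,d\mathcal E$.
Here $(\varrho p_w/p_{w'})^\lambda=1+O(\lambda\delta)$, and
$\mathcal E(\Omega)\le C_k/\lambda$ by (\ref{lipschitz}). The lemma follows.
\end{proof}

\subsection{Scaling with a bounded error}

Let $J(\lambda)=I_{a+\lambda}(x_*,\mu)$. For real $n\ge1$, let $\K_n$ be the
set of probability measures $\nu$ on $\bar U$ with $I_b(x_*,\nu)\le n$.

\begin{proposition}\label{scaling}
Put $\Delta_\lambda(w,\nu)=V_\lambda(w,1,\nu)-J(\lambda)$.
\begin{enumerate}
\item $|\Delta_\lambda(w,\nu)|\le Cn$ for all words $w$ and all $\nu\in\K_n$.
\item Every sequence in $(0,\lambda_0]$ has a subsequence along which, for
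each $n$, the functions $\Delta_\lambda(w,\nu)$ converge uniformly over all
words $w$ and all $\nu\in\K_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\lambda$ and put
\[
\Delta(w,h,\nu)=V_\lambda(w,h,\nu)-J(\lambda)\int h^aF_w\,d\mathbb Q,\qquad
D=\sup_{w,\ h\in\mathcal B}|\Delta(w,h,\delta_{x_*})|.
\]
By (\ref{lipschitz}), $D$ is finite, and $|\Delta(w,h,\nu)|\le D+C_k$ if $\nu$
consists of at most $k$ atoms.

\emph{Step 1.} Take such a $\nu$, and suppose $\|h-1\|_\vartheta\le1/4$. With
$\mathcal E$ from lemma \ref{move}, consider the linear functional
\[
\Phi(\phi)=\int\phi\,d\mathcal E-J(\lambda)\int\phi\,h^aF_w\,d\mathbb Q .
\]
That lemma says that
\begin{equation}\label{supergradient}
\Delta(w',h',\nu)\le\Delta(w,h,\nu)+\Phi(\Psi-1)+C_k\delta^a .
\end{equation}
If $\|\phi\|_\vartheta$ is below a fixed small constant, we may take $w'=w$
and $h'=h(1\pm\phi)^{1/a}\in\mathcal B$. Then $\Psi-1=\pm\phi$, and so
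$|\Phi(\phi)|\le2D+C_k$. By linearity,
$|\Phi(\phi)|\le C_k(1+D)\|\phi\|_\vartheta$ for every $\phi$. Inserting this
in (\ref{supergradient}) and using symmetry, we get
\begin{equation}\label{equicontinuous}
|\Delta(w',h',\nu)-\Delta(w,h,\nu)|\le C_k(1+D)\,\delta^a
\end{equation}
whenever $\|h-1\|_\vartheta\le1/4$ and $\|h'-1\|_\vartheta\le1/4$.

\emph{Step 2.} We show that $D\le C$. In this step $\nu=\delta_{x_*}$, and we
omit it from the notation. Let $h\in\mathcal B$, let $j$ be large, and let
$u\in\C_j$. The restriction of $\mu_w^h$ to $U_{wu}$ is
$h(u\omega_*)\mu_{wu}^{h_u}$, where
\[
h_u(\omega)=h(u\omega)/h(u\omega_*),\qquad\|h_u-1\|_\vartheta\le C\vartheta_1^j\le1/4 .
\]
Proposition \ref{local} gives
\[
V_\lambda(w,h)=\sum_{u\in\C_j}m_uV_\lambda(wu,h_u)+O(j),\qquad
m_u=h(u\omega_*)^a\,\frac{q_{wu}}{q_w}.
\]
Here we dropped the factors
$(h(u\omega_*)p_{wu}/p_w)^\lambda=1+O(\lambda j)$, which is allowed because
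$V_\lambda\le C/\lambda$. The integrals $\int h^aF_w\,d\mathbb Q$ satisfy the
same relation without any error. So (\ref{equicontinuous}), applied to the
words $wu$ and $u$, yields
\begin{equation}\label{recursion}
\Delta(w,h)=\sum_{u\in\C_j}m_u\Delta(u,1)+O(\kappa_j),\qquad
\kappa_j=j+\vartheta_1^{aj}(1+D).
\end{equation}
Let $D_1=\sup_w|\Delta(w,1)|$. Since $\sum m_u\le2$, we get
$D\le2D_1+C\kappa_j$. When $h=1$, we have $\sum m_u=1$ and $m_u\ge c_1q_u$ for
a fixed $c_1>0$. When in addition $w$ is empty, $m_u=q_u$ and the left side of
(\ref{recursion}) is zero. Subtracting $c_1$ times this last case gives
\[
D_1\le(1-c_1)D_1+C\kappa_j .
\]
Hence $D\le C\kappa_j$. Choosing $j$ large and independent of $\lambda$, we
obtain $D\le C$.

\emph{Step 3.} Claim (1) follows from step 2 and (\ref{lipschitz}). For (2),
fix $n$ and $\varepsilon>0$. By lemma \ref{compact}, there are finitely many
finite atomic probability measures on $X$ such that each $\nu\in\K_n$ is
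within $d_a$ distance $\varepsilon$ of one of them. For these measures, by
(\ref{equicontinuous}), replacing a long word by its last $n'$ letters changes
$\Delta_\lambda$ by at most $\varepsilon$, where $n'$ is independent of
$\lambda$. So, up to an error $C\varepsilon$, the function $\Delta_\lambda$ is
determined by its values at finitely many pairs $(w,\nu)$. These values are
bounded in $\lambda$, and a diagonal argument completes the proof.
\end{proof}

\section{The transport content}

\subsection{Averaging over scales}

Fix a finite atomic probability measure $\nu_0$. In this section, constants
may also depend on $\nu_0$. Put
\[
G(\lambda)=d_{a+\lambda}(\nu_0,\mu),\qquad H(t)=d_a(\nu_0,\sigma_t).
\]
Then $|G(\lambda)-J(\lambda)|\le C$ and $\lambda G(\lambda)\le C$. For each
$\lambda$, choose optimal paths for the terms that lemma \ref{forest} gives
for $G(\lambda)$. If $\nu_0$ is a Dirac mass, choose a single optimal path
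instead. All integrals, lengths and measures $\nu_w$ below are summed over
these paths. Thus $\int\theta^{a+\lambda}=G(\lambda)$.

Fix $L\ge L_0$. For $t>0$ and $\beta>0$, put $\eta=e^{-t-L}$ and
\[
E(t)=\int_{\{\theta\ge\eta\}}\theta^a,\qquad
B_\beta(t)=e^{\beta t}\int_{\{\theta<\eta\}}\theta^{a+\beta},\qquad
Y(t)=1+e^{-at}\Hh(\Sigma_\eta).
\]
Form the tails for the words $w\in\C_t$, and let
$\hat\nu_w=p_w^{-1}(S_w^{-1})_\#\nu_w$. By lemma \ref{state} and (T2), there
are numbers $n_w\ge1$ with
\begin{equation}\label{N}
\hat\nu_w\in\K_{n_w},\qquad\sum_{w\in\C_t}q_wn_w^{1/(1-b)}\le CY(t),\qquad
\sum_{w\in\C_t}q_wn_w\le CY(t)^{1-b}.
\end{equation}
The last bound follows from the previous one by Jensen's inequality. By
(\ref{tailbound}) and lemma \ref{trunk}, for $0<\beta\le\lambda_0$ we have
\begin{gather}
\sum_{w\in\C_t}q_w(e^tp_w)^\beta\,V_\beta(w,1,\hat\nu_w)\le B_\beta(t),\label{light}\\
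d_a\Big(\nu_0,\sum_{w\in\C_t}\nu_w\Big)\le E(t)+Ce^{-\epsilon L}.\label{heavy}
\end{gather}
Together with (\ref{N}) and proposition \ref{scaling}(1), these give
\begin{equation}\label{rough}
e^{-\beta L_0}J(\beta)\le B_\beta(t)+CY(t)^{1-b},\qquad
H(t)\le E(t)+CY(t)^{1-b}.
\end{equation}

We average with respect to an exponential law, and write
$\langle\phi\rangle=\int_0^\infty\lambda e^{-\lambda t}\phi(t)\,dt$. The
condition $\theta\ge\eta$ means $t\ge-\log\theta-L$. So Fubini's theorem
gives, for $\beta>\lambda$,
\begin{equation}\label{averages}
\langle E\rangle\le e^{\lambda L}G(\lambda),\qquad
\langle B_\beta\rangle\le e^{(\lambda-\beta)L}\,\frac{\lambda G(\lambda)}{\beta-\lambda},\qquad
\langle Y-1\rangle\le\frac{e^L}{a}\,\lambda G(\lambda).
\end{equation}
In particular, $\langle Y\rangle\le C_L$.

\subsection{The pole}

\begin{proposition}\label{pole}
There is $c\in(0,\infty)$, depending only on $\mu$, such that
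\[
|J(\lambda)-c/\lambda|\le C\quad\text{for }0<\lambda\le\lambda_0,
\qquad H(t)\ge ct-C\quad\text{for }t>0 .
\]
\end{proposition}

\begin{proof}
By the triangle inequality, we may take $\nu_0=\delta_{x_*}$, so that $G=J$.
Take $L=L_0$ and let $c=\liminf_{\lambda\to0}\lambda J(\lambda)<\infty$.
Average the first inequality in (\ref{rough}), and let $\lambda\to0$ along a
sequence that realizes $c$. We get $e^{-\beta L_0}J(\beta)\le c/\beta+C$, and
so
\[
J(\beta)\le c/\beta+C .
\]
In particular, $\beta J(\beta)\to c$ as $\beta\to0$.

Going from $\nu_0$ to $\mu$ through $\sigma_t$ and using proposition
\ref{scaling}(1), we have
\[
J(\beta)\le H(t)+\sum_{w\in\C_t}q_wp_w^\beta\,(J(\beta)+C)
\le H(t)+e^{-\beta t}J(\beta)+C .
\]
Letting $\beta\to0$ gives $H(t)\ge ct-C$. We insert this in the second
inequality in (\ref{rough}) and average. Since $\langle t\rangle=1/\lambda$,
we get $c/\lambda\le e^{\lambda L_0}J(\lambda)+C$. Therefore
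$J(\lambda)\ge c/\lambda-C$.

It remains to show that $c>0$. Let $w\in\C_t$ with $x_*\notin U_w$. The arcs
with code in $[w\oo]$ have mass $p_{w\oo}\le e^{-t}$. By (\ref{deep}), each of
them spends a length of at least $\tau r_{w\oo}$ in $U_w$. Thus
\[
\int_{U_w}\min\{\theta,e^{-t}\}\ge\tau r_{w\oo}p_{w\oo}\ge C^{-1}q_we^{-(1-a)t}.
\]
At most one word has been left out, and for that word $q_w\le\max_iq_i<1$.
Summing over $w$, we obtain $C^{-1}\le B_{1-a}(t)+Y(t)-1$. By
(\ref{averages}), the average of the right side is at most
$C\lambda J(\lambda)$. Hence $c>0$.
\end{proof}

\begin{corollary}\label{dimension}
$\dim_T(\mu)=1/(1-a)$.
\end{corollary}

\begin{proof}
For $\alpha>a$, the convergence of the series in (\ref{upper}) shows that the
measures $\sum_{|w|=n}p_w\delta_{x_w}$ form an admissible Cauchy sequence in
the sense of \cite{XV}. So $\mu\in\mathcal D_\alpha$. If $\mu$ belonged to
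this class for some exponent at most $a$, then $I_a(x_*,\mu)$ would be finite
by lower semicontinuity. By (T1), $J$ would then be bounded, contrary to
$c>0$.
\end{proof}

\begin{definition}
The number $c=\lim_{\alpha\downarrow a}(\alpha-a)\,d_\alpha(\delta_x,\mu)$,
which does not depend on $x$, is the \emph{transport content} of $\mu$.
\end{definition}

\subsection{The constant term}

We now show that the bounded error in proposition \ref{pole} converges. The
idea is to keep the heavy part of a path that is optimal for one exponent, and
to complete it inside each cell for an exponent much closer to $a$.

\begin{theorem}\label{main}
Let $\mu$ be a Gibbs measure on a self-conformal set $K$ which satisfies the
open set condition and has $\dim_H(K)>1$. Let $a=1-1/\dim_T(\mu)$, and let
$c\in(0,\infty)$ be the transport content of $\mu$. Then, for every compactly
supported probability measure $\nu$ at finite $d_a$ distance from a Dirac
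mass, the limit
\[
R(\nu)=\lim_{\alpha\downarrow a}\Big(d_\alpha(\nu,\mu)-\frac{c}{\alpha-a}\Big)
\]
exists and is finite. Moreover, $|R(\nu)-R(\nu')|\le d_a(\nu,\nu')$ for any
two such measures.
\end{theorem}

\begin{proof}
We have $|d_\alpha(\nu,\mu)-d_\alpha(\nu',\mu)|\le d_a(\nu,\nu')$ for all
$\alpha>a$. So, by lemma \ref{compact}(1), it suffices to prove that the limit
exists for a finite atomic measure $\nu_0$. Let $\overline R$ and
$\underline R$ be the upper and lower limits of $G(\lambda)-c/\lambda$. They
are finite by proposition \ref{pole}. Put
\[
R_\beta(w,\nu)=V_\beta(w,1,\nu)-c/\beta .
\]
By propositions \ref{scaling} and \ref{pole}, $|R_\beta(w,\nu)|\le Cn$ for
$\nu\in\K_n$. Also, there is a sequence $\beta_j\to0$ such that
$G(\beta_j)-c/\beta_j\to\overline R$, and such that $R_{\beta_j}$ converges to
a function $W$, uniformly over all $w$ and all $\nu\in\K_n$ for each $n$.

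Fix $\lambda$, $L$ and $t$. All sums below are over $w\in\C_t$. By
(\ref{heavy}) and the triangle inequality,
\[
G(\beta_j)\le E(t)+Ce^{-\epsilon L}
+\sum_wq_wp_w^{\beta_j}\Big(\frac c{\beta_j}+R_{\beta_j}(w,\hat\nu_w)\Big).
\]
Subtract $c/\beta_j$ and let $j\to\infty$. Since $\sum_wq_w=1$, we get
\begin{equation}\label{first}
\overline R\le E(t)+Ce^{-\epsilon L}+\sum_wq_w\big(c\log p_w+W(w,\hat\nu_w)\big).
\end{equation}
Next, we have $(e^tp_w)^\beta\ge1+\beta(t+\log p_w)$ and
$|(e^tp_w)^\beta-1|\le\beta L_0$. So (\ref{light}) and (\ref{N}) give
\begin{equation}\label{second}
\sum_wq_w\big(c\log p_w+R_\beta(w,\hat\nu_w)\big)
\le B_\beta(t)-\frac c\beta-ct+C\beta Y(t).
\end{equation}
To compare the two sums, separate the words with $n_w\le n$ from the others.
By (\ref{N}), for every $n\geq 1$,
\[
\sum_wq_w\,|W-R_{\beta_j}|(w,\hat\nu_w)
\le\sup_{u,\ \nu\in\K_n}|W-R_{\beta_j}|(u,\nu)+Cn^{-b/(1-b)}Y(t).
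\]
We let $n$ tend to infinity slowly with $j$, and combine this with
(\ref{first}) and (\ref{second}). We obtain numbers $\varepsilon_j\to0$,
independent of $\lambda$, $L$ and $t$, such that
\[
\overline R\le\big(E(t)-ct\big)+\Big(B_{\beta_j}(t)-\frac c{\beta_j}\Big)
+Ce^{-\epsilon L}+\varepsilon_jY(t).
\]
Now average over $t$. By (\ref{averages}), for $\lambda<\beta_j$,
\[
\overline R\le\Big(e^{\lambda L}G(\lambda)-\frac c\lambda\Big)
+\Big(e^{(\lambda-\beta_j)L}\frac{\lambda G(\lambda)}{\beta_j-\lambda}-\frac c{\beta_j}\Big)
+Ce^{-\epsilon L}+C_L\varepsilon_j .
\]
Let $\lambda\to0$ along a sequence that realizes $\underline R$. Since
$\lambda G(\lambda)\to c$, this gives
\[
\overline R\le\underline R+cL+c\,\frac{e^{-\beta_jL}-1}{\beta_j}
+Ce^{-\epsilon L}+C_L\varepsilon_j .
\]
As $j\to\infty$, the second and third terms cancel and the last term vanishes.
Finally, letting $L\to\infty$ yields $\overline R\le\underline R$.
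\end{proof}

\subsection{Where the cost is spent}

\begin{theorem}\label{concentration}
Let $\mu$ be as in convention \ref{standing}, let $f\ge0$ be continuous on
$K$, and let $x\in\R^m$. Let $\theta_\alpha$ be the multiplicity of any
$\alpha$-optimal path from $\|f\mu\|\delta_x$ to $f\mu$. Then, as
$\alpha\downarrow a$,
\[
(\alpha-a)\,\theta_\alpha^\alpha\,\Hh\rightharpoonup c\,f^a\mu^*,\qquad
(\alpha-a)\,I_\alpha(x,f\mu)\to c\int f^a\,d\mu^* .
\]
The measures $\mu^*$ and $\mu$ are mutually singular, unless $\mu$ is
comparable to $\mathcal H^s|_K$ with $s=\dim_H(K)$.
\end{theorem}

\begin{proof}
By (T2), we may assume $f\le1$. Fix $j$ and apply proposition \ref{local} to
the empty word. It shows that $\lambda\theta_\alpha^\alpha\Hh$ differs from
$\sum_{v\in\C_j}\lambda\theta_v^\alpha\Hh$ by a measure whose mass tends to
$0$. The term with index $v$ is concentrated on $U_v$, and its mass is
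$\lambda I_\alpha(x_v,f\mu_v)+o(1)$. By propositions \ref{scaling} and
\ref{pole}, $\lambda I_\alpha(x_v,\mu_v)\to cq_v$. So, by the monotonicity of
$I_\alpha$, all limit points of this mass lie between $cq_v\min_{K_v}f^a$ and
$cq_v\max_{K_v}f^a$. Now $\mu^*(U_v)=q_v$, and the diameters of the sets $X_v$
tend to $0$ as $j\to\infty$. This proves both limits.

Two Gibbs measures of H\"older potentials on $\Omega$ are either mutually
singular or comparable \cite{Bowen}. If $\mathbb P$ and $\mathbb Q$ are
singular, then so are $\mu$ and $\mu^*$, since codes are almost surely unique.
Otherwise $p_w\asymp q_w\asymp r_wp_w^a$, that is, $p_w\asymp r_w^{1/(1-a)}$.
By Bowen's formula, $1/(1-a)=s$. Under the open set condition,
$\mathcal H^s|_K$ is the image of a measure that gives each cylinder $[w]$ a
mass $\asymp r_w^s$ \cite{MU}. So it is comparable to $\mu$.
\end{proof}

\subsection{Finite networks at the critical exponent}

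Finally, we recover the transport content from transport problems between
finitely many points.

\begin{theorem}\label{finite}
Let $\mu$ be as in convention \ref{standing} and let $x\in\R^m$. Let
$\hat\mu_N$ be the empirical measure of $N$ independent samples of $\mu$.
There is a constant $C_x$ such that, for all $t>0$ and $N\ge1$,
\[
|d_a(\delta_x,\sigma_t)-ct|\le C_x,\qquad
\mathbb E\,\big|d_a(\delta_x,\hat\mu_N)-c\log N\big|\le C_x .
\]
\end{theorem}

\begin{proof}
Take $\nu_0=\delta_x$ and $L=L_0$. By proposition \ref{pole},
$H(t)\ge ct-C$. For the upper bound, use the first inequality in
(\ref{rough}) with $\beta=\lambda$. Together with proposition \ref{pole}, it
gives
\[
\int_{\{\theta\ge\eta\}}\theta^{a+\lambda}
\le G(\lambda)-e^{-\lambda(t+L_0)}J(\lambda)+CY(t)^{1-b}\le ct+CY(t)^{1-b}.
\]
Fix $t_1>0$, and choose $\lambda$ so small that
$(e^{\lambda(t_1+L_0)}-1)(t_1+1)\le1$. Then $E(t)\le ct+CY(t)^{1-b}$ for
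$0<t\le t_1$. The second inequality in (\ref{rough}) gives a matching lower
bound. Thus, with $Y^*=\sup_{0<t\le t_1}Y(t)<\infty$,
\[
|E(t)-ct|\le C(Y^*)^{1-b}\qquad\text{for }0<t\le t_1 .
\]
Put $E(t)=0$ for $t\le0$. Splitting $\Sigma_\eta$ according to the size of
$\theta$, we get for $0<t\le t_1$
\[
Y(t)\le1+C\sum_{i\ge0}e^{-ai}\big(E(t-i)-E(t-i-1)\big)\le C(Y^*)^{1-b}.
\]
Hence $Y^*\le C$, with $C$ independent of $t_1$. Now (\ref{rough}) gives
$H(t_1)\le ct_1+C$. This proves the first claim.

For the second claim, let $N\ge2$ and $t=\log N$. It suffices to bound
$\mathbb E\,d_a(\sigma_t,\hat\mu_N)$. Put $\hat p_u=\hat\mu_N(U_u)$. For each
nonempty $u\in\C_t^\uparrow$, send the signed mass $\hat p_u-p_u$ from
$x_{u^-}$ to $x_u$. This moves $\sigma_t$ to
$\sum_{w\in\C_t}\hat p_w\delta_{x_w}$. Then join each $x_w$ to the samples in
$U_w$ by segments. Since $\mathbb E|\hat p_u-p_u|^a\le(p_u/N)^{a/2}$, the
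expected cost is at most
\[
C\sum_{u\in\C_t^\uparrow}q_u(Np_u)^{-a/2}+C\sum_{w\in\C_t}q_w(Np_w)^{1-a}.
\]
The first sum is bounded by (\ref{ancestors}), and the second is bounded
because $Np_w\le1$.
\end{proof}

Thus, for the measures considered here, the transport dimension identifies the
exponent at which the cost of serving $N$ samples grows logarithmically, and
the transport content is the exact rate of this growth.

\end{document}
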